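# Identification of sequential treatment effects under latent selection on potential responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent sequential ignorability lets treatment depend on a partly unobserved profile of potential intermediate responses, and it usually yields only bounds. We determine which assignment mechanisms yield more. The setting has finitely many periods, treatments, responses and latent states, with every state and assignment having positive probability. For a known mechanism we prove two characterizations. Effects that are equal across latent states are identified exactly when every decision balances a function of the recorded treatments and responses. This condition forces latent sequential ignorability. The common sign of heterogeneous effects is identified exactly when the mechanism is optimal for a decision maker who values the recorded treatments and responses and pays a Shannon cost for hidden information. Weighting by the exponential of minus the realized payoff then turns the study into a sequentially randomized experiment on a reweighted population. For a given payoff, we derive the testable implications, sharp bounds for population means, and sharp principal effect bounds under a specified response coupling. A payoff that is shared across covariate groups and has at least two nonconstant additive terms is identified, among nonconstant additive payoffs, under a checkable rank condition.

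## 1 Introduction

A physician choosing between two drugs often knows more than the chart shows about how the patient would respond to each. That knowledge guides the prescription and may also predict survival, so comparisons adjusted for recorded history remain confounded (Robins, 1986). The knowledge does leave a trace, because the response to the chosen drug is recorded afterwards. This paper asks when that trace suffices to remove the confounding.

Ricciardi et al. (2020) proposed latent sequential ignorability (LSI), under which confounding acts through the principal strata formed by potential intermediate responses (Frangakis and Rubin, 2002). Ohnishi (2026) derived sharp bounds under LSI for two periods and a binary response. In that paper's application, the bounds contain zero even when effects are assumed equal across response types. This leaves open which forms of latent selection identify an effect or its sign, and why selection would take such a form.

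We answer both questions for any finite horizon. Treatments, responses and an additional hidden confounder take finitely many values, and all latent states and assignments have positive probability. Section 3 treats the mechanism as known and gives necessary and sufficient conditions. Theorem 1 characterizes the mechanisms that identify effects equal across latent states. Each decision may depend on the latent state only through responses to treatments that are still available. For one binary decision, the condition is that the log odds of treatment be additive in the two potential responses. Theorem 2 characterizes the mechanisms that identify the common sign of heterogeneous effects. They are exactly the optimal rules of a rationally inattentive decision maker whose payoff depends on the recorded treatments and responses.

Section 4 studies that decision model. For a given payoff, its observable content is one conditional moment equality per period, and population means have sharp bounds given by a backward recursion. Specifying the association between potential responses identifies the stratum probabilities and gives sharp principal bounds. No latent positivity margin has to be chosen. Under rank conditions and invariance across covariate groups, the required weights can be learned from the data (Corollary 1 and Theorem 4).

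The logit form of optimal attention (Lemma 2) is due to Matějka and McKay (2015), Steiner et al. (2017) and Caplin et al. (2019), building on Sims (2003). The same functional form appears in Luce (1959) and Ziebart et al. (2008). Kristensen and Zhu (2026) and Wang (2026) study identification and estimation of such choice models, whereas our targets are causal effects on a separate outcome. Wu and Xin (2026) recover the laws of the variables that drive selection, assuming independence across alternatives and a contraction condition. We eliminate latent heterogeneity by functional differencing (Bonhomme, 2012), and the special role of the logit recalls Chamberlain (2010). Our weights resemble treatment bridge functions (Cui et al., 2024), but they use responses that treatment affects and that may be arbitrarily associated with the outcome. Luo et al. (2024) handle confounded principal strata with a pair of negative controls. Robins et al. (2000) and Tan (2025) specify or bound selection on the outcome itself.

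## 2 Sequential decisions and latent states

### 2.1 Data and estimands

There are $T\ge1$ periods. In period $t$, a treatment $Z_t\in\mathcal A=\{0,\dots,K-1\}$, $K\ge2$, is followed by a response $S_t$ in a finite set $\mathcal S_t$. We require $|\mathcal S_t|\ge2$ for $t<T$. The last set may be a singleton. The data also include baseline covariates $X$ and a final outcome $Y\in[0,1]$. Statements are conditional on $X$ unless it is displayed.

The *record* is $R=(Z_1,S_1,\dots,Z_T,S_T)$, with range $\mathcal R$. The *history* $H_t$ is the part of the record preceding $Z_t$. Let $\mathcal H$ contain all possible histories for $t=1,\dots,T$, including the empty history $\varnothing$. When a history $h$ is fixed, $t$ denotes its period. The observed treatment probabilities and their product along a record are

$$q(a\mid h)=\mathbb P(Z_t=a\mid H_t=h),\qquad q(r)=\prod_{t=1}^Tq(z_t\mid h_t).$$

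A sequence $z\in\mathcal A^T$ has potential responses $S_t(z_1,\dots,z_t)$ and potential outcome $Y(z)$. The *profile* $U$ collects all potential responses. The *latent state* is $L=(V,U)$, where $V$ is any further hidden variable with finite range. The state space is the product of the ranges of these coordinates.

A sequence $z$ and a state $l$ determine a record $r(z,l)$. A state or profile is *compatible* with $h$ if it produces the responses of $h$ under the treatments of $h$. The *block* $(h,a)$ consists of the potential responses in periods $t,\dots,T$ to sequences that begin with the treatments of $h$ followed by $a$. The $K$ blocks at $h$ are disjoint and vary freely among states compatible with $h$.

Write $m(z,l)=\mathbb E\{Y(z)\mid L=l\}$. A regime $d:\mathcal H\to\mathcal A$ has potential outcome $Y(d)$ and population mean $\psi(d)=\mathbb E\{Y(d)\}$. Fixed sequences are special regimes. A principal effect is $\mathbb E\{Y(d)-Y(d')\mid U=u\}$.

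### 2.2 Assignment assumptions

Let $Z=(Z_1,\dots,Z_T)$, $e(l)=\mathbb P(L=l)$ and $\pi(z\mid l)=\mathbb P(Z=z\mid L=l)$. For compatible $h$ and $l$, put $\pi(a\mid h,l)=\mathbb P(Z_t=a\mid H_t=h,L=l)$.

**Assumption 1 (Consistency).** $R=r(Z,L)$ and $Y=Y(Z)$.

**Assumption 2 (Latent confounding).** $Z\perp\!\!\!\perp\{Y(z):z\in\mathcal A^T\}\mid L$.

**Assumption 3 (Full support).** $e(l)>0$ and $\pi(z\mid l)>0$ for all $l$ and $z$.

We say that LSI holds when $\pi$ does not depend on $V$, and we do not assume it. Ordinary sequential ignorability (SI) is the case $\pi(a\mid h,l)=q(a\mid h)$. A randomized initial period and its response can be included in $X$.

The pair $(e,\pi)$ *identifies* a quantity within a class of outcome laws if any two members giving the same law of $(R,Y)$ give the same value of the quantity. A failure of identification in this sense persists even when the analyst knows the mechanism and the joint law of the potential responses. The identification formulas in Section 3 do not use $e$.

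**Proposition 1 (Unrestricted effects).** *Under Assumptions 1–3, $(e,\pi)$ identifies every $\psi(z)$ within the class of all outcome laws if and only if SI holds.*

The proof is in Section S3. This is a version of the familiar equivalence between coarsening at random and sequential randomization. Any identification beyond SI must therefore restrict the effects or weaken the target.

## 3 Mechanisms that identify effects

### 3.1 Effects equal across latent states

Suppose that

$$m(z,l)=g(l)+B_b\{r(z,l)\},\qquad B_b(r)=\sum_{t=1}^Tb(h_t,z_t),\qquad b(h,0)=0,\tag{1}$$

with $g$ and $b$ otherwise unrestricted. Here $b(h,a)$ is the effect of $a$ versus $0$ after history $h$, when treatment $0$ is given thereafter. It is the same in all states compatible with $h$. This is a saturated structural nested mean model (Robins, 1994) without latent effect modification, and it corresponds to the zero effect budget of Ohnishi (2026).

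The function $b$ has

$$D=(K-1)|\mathcal H|$$

free values. It determines every principal effect, as well as $\psi(0,\dots,0)=\mathbb E\{Y-B_b(R)\}$.

Call $\pi$ *balanced* if each $h\in\mathcal H$ has a function $\varphi_h:\mathcal R\to\mathbb R^{K-1}$ with the following property. For every state $l$ compatible with $h$, the vectors

$$A_h(a,l)=\mathbb E\{\varphi_h(R)\mid H_t=h,Z_t=a,L=l\},\qquad a\in\mathcal A,$$

span $\mathbb R^{K-1}$ and satisfy

$$\sum_a\pi(a\mid h,l)A_h(a,l)=0.\tag{2}$$

**Theorem 1 (Identification of equal effects).** *Under Assumptions 1–3, $(e,\pi)$ identifies $b$ in model (1) if and only if $\pi$ is balanced. For a balanced mechanism the following hold.*

*(i) The probabilities $\pi(\cdot\mid h,l)$ depend on $l$ only through the blocks at $h$. In particular, LSI holds.*

*(ii) The function $b$ is the unique solution of*

$$\mathbb E\big[\mathbf 1\{H_t=h\}\,\varphi_h(R)\{Y-B_b(R)\}\big]=0,\qquad h\in\mathcal H.\tag{3}$$

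For binary treatments, write $\varphi_h=(2Z_t-1)f_h$. Condition (2) becomes

$$\frac{\pi(1\mid h,l)}{\pi(0\mid h,l)}=\frac{\mathbb E\{f_h(R)\mid H_t=h,Z_t=0,L=l\}}{\mathbb E\{f_h(R)\mid H_t=h,Z_t=1,L=l\}}.$$

Let $s_0$ and $s_1$ be the potential responses to the current decision. Logistic selection of the form

$$\operatorname{logit}\pi(1\mid h,l)=w(h,1,s_1)-w(h,0,s_0)\tag{4}$$

is balanced, with $f_h=\exp\{-w(h,Z_t,S_t)\}$. The selection may be arbitrarily strong. When $T=1$, (4) describes every balanced binary mechanism, so any interaction between $s_0$ and $s_1$ on the logit scale destroys identification.

Part (i) explains why equal effects do not give identification in Ohnishi (2026). There, the later decision depends on the response to an initial treatment that was not received, and this response belongs to no block at that decision.

The proof bounds the dimension of

$$\mathcal N=\Big\{\varphi:\mathcal R\to\mathbb R:\ \sum_z\pi(z\mid l)\,\varphi\{r(z,l)\}=0\text{ for all }l\Big\}.$$

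Choose a *reference* response in each $\mathcal S_t$. For $a\ne0$, let $\rho(h,a)$ be the record that starts with $(h,a)$ and continues with reference responses and treatment $0$. Call these $D$ distinct records *pivots*.

**Lemma 1 (Pivot values).** *Under Assumption 3, each $\varphi\in\mathcal N$ is determined by its values at the pivots, so $\dim\mathcal N\le D$. Suppose also that $h$ ends in a nonreference response and that $\varphi$ vanishes at all pivots not extending $h$. Then $\varphi$ vanishes at all records not extending $h$.*

*Proof.* Let $n(r)$ count the nonreference responses in $r$. Let $k$ be the last period containing one, with $k=0$ if there is none. The record is a pivot exactly when it has a nonzero treatment in some period after $k$.

Suppose $r$ is not a pivot, and let $z$ be its treatment sequence. Take a state $l$ compatible with $r$ in which all other potential responses have reference values. For $z'\ne z$, let $j$ be the first period with $z'_j\ne z_j$. The record $r'=r(z',l)$ agrees with $r$ before period $j$ and has reference responses from period $j$ on. If $j\le k$, then $n(r')<n(r)$. If $j>k$, then $z'_j\ne0$ and $r'$ is a pivot.

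Since $\pi(z\mid l)>0$, the equation for $l$ expresses $\varphi(r)$ as a linear combination of the values $\varphi(r')$. Induction on $n(r)$ proves the first claim.

For the second claim, every nonreference response of $r'$ lies in the initial segment that it shares with $r$. Hence $r'$ can extend $h$ only if $r$ does. The same induction therefore applies within the records not extending $h$. ∎

*Proof of Theorem 1.* **Step 1: identification implies $\dim\mathcal N=D$.** In $L^2$ of the law of $R$, the range of the map $g\mapsto\mathbb E\{g(L)\mid R\}$ is $\mathcal N^\perp$. The functions $B_b$ form a space of dimension $D$. Indeed, $b(h,a)$ is the difference of $B_b$ between records that start with $(h,a)$ and $(h,0)$ and use treatment $0$ thereafter.

If $\dim\mathcal N<D$, there are $b^*\ne0$ and $g^*$ with $B_{b^*}(R)+\mathbb E\{g^*(L)\mid R\}=0$. Take binary outcomes satisfying (1) with all means in $(0,1)$. Adding a small multiple of $(g^*,b^*)$ to $(g,b)$ preserves $\mathbb E(Y\mid R)$, and hence the observed law, but changes $b$.

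Identification and Lemma 1 thus give $\dim\mathcal N=D$. Consequently, pivot values can be prescribed freely, for every choice of reference responses.

**Step 2: construction of $\varphi_h$.** Fix $h$. If $t>1$, choose the reference response in period $t-1$ to differ from the last response of $h$. Let $\varphi_h$ have components in $\mathcal N$, equal the $a$th unit vector at $\rho(h,a)$ for each $a\ne0$, and vanish at all other pivots. By Lemma 1, it vanishes at records not extending $h$, a condition that is vacuous for $t=1$. The equations defining $\mathcal N$ now give (2).

Consider a compatible state $l^\circ$ whose blocks at $h$ contain only reference responses. For $a\ne0$, every record that this state can produce after $(h,a)$ is a pivot. Thus $A_h(a,l^\circ)$ is a positive multiple of the $a$th unit vector.

**Step 3: spanning.** Proceed backward in $t$, assuming (i) at all later histories. Then $A_h(a,l)$ depends on $l$ only through block $(h,a)$.

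Suppose a vector $c$ is orthogonal to all $A_h(a,l)$ at one compatible state. Changing one block leaves $K-1$ of these vectors unchanged. By (2) and positivity, $c$ is also orthogonal to the remaining vector. After at most $K$ changes the blocks agree with those of $l^\circ$, so $c=0$.

The vectors therefore span $\mathbb R^{K-1}$ at every compatible state. Their linear relation is unique up to scale, so (2) determines $\pi(\cdot\mid h,l)$ from the blocks at $h$. This completes the induction and shows that $\pi$ is balanced.

**Step 4: sufficiency.** Let $\pi$ be balanced. Uniqueness of the linear relation gives (i) by the same backward induction. Define the signed minors

$$\Delta_a(l)=(-1)^a\det\{A_h(a',l):a'\ne a\}.$$

They form a nonzero multiple of $\pi(\cdot\mid h,l)$, so they are nonzero and share a sign. Changing block $(h,a)$ leaves $\Delta_a$ unchanged. The sign is therefore the same at all compatible states.

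Each $\bar A_a=\mathbb E\{\varphi_h(R)\mid H_t=h,Z_t=a\}$ is a convex combination of values of $A_h(a,\cdot)$. Because the blocks vary freely, multilinearity makes $\det(\bar A_1,\dots,\bar A_{K-1})$ a convex combination of values of $\Delta_0$. This determinant is therefore nonzero.

At the true $b$, we have $\mathbb E\{Y-B_b(R)\mid Z,L\}=g(L)$, so (2) implies (3). In the equation for $h$, effects from earlier periods are constant on $\{H_t=h\}$ and drop out by (2). The effects at $h$ enter through

$$\sum_{a\ne0}\mathbb P(H_t=h,Z_t=a)\,\bar A_a\,b(h,a),$$

which is a nonsingular linear map. Backward substitution determines $b$ uniquely. ∎

The dimension count also shows how to proceed when the mechanism is unknown.

**Corollary 1 (Unknown balanced mechanism).** *Let $X$ be finite. Suppose Assumptions 1–3 and (1) hold at each $x$, with one balanced mechanism $\pi$ common to all $x$. The matrix $\Pi=\{\mathbb P(R=r\mid X=x)\}_{x,r}$ has rank at most $|\mathcal R|-D$. If equality holds, $b$ is identified at each $x$ without knowledge of $e$ or $\pi$. If $X$ has at least $|\mathcal R|-D$ values, equality holds for Lebesgue-almost every choice of the laws $e(\cdot\mid x)$.*

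The proof is in Section S1.

### 3.2 Heterogeneous effects and optimal attention

We now drop (1). Say that $z$ *dominates* $z'$ if $m(z,l)\ge m(z',l)$ for all $l$, with strict inequality for some $l$. The pair $(e,\pi)$ *identifies directions* if no two observationally equivalent outcome laws have $z$ dominating $z'$ in one and $z'$ dominating $z$ in the other. Without this property, the data can confuse a treatment that never lowers the conditional mean with one that never raises it.

Consider a decision maker who knows the law of the full state $\Omega=(L,\{Y(z)\}_z)$ and receives a payoff $W(R)$. The recorded history is free. Any further information about $\Omega$ can be acquired at a cost proportional to mutual information. With payoffs measured in units of that cost, the objective is

$$J=\mathbb E\{W(R)\}-\sum_{t=1}^TI(\Omega;Z_t\mid H_t).\tag{5}$$

Assignment is *optimal for $W$* if it maximizes $J$ over all conditional laws of $Z$ given $\Omega$. For example, a physician may value blood pressure control net of treatment burden, while the analyst studies survival.

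For observed treatment probabilities $q$, define

$$\Lambda(u)=\sum_zq\{r(z,u)\}\,e^{W\{r(z,u)\}},\qquad \pi_q(z\mid u)=\frac{q\{r(z,u)\}\,e^{W\{r(z,u)\}}}{\Lambda(u)}.\tag{6}$$

**Lemma 2 (Optimal assignment).** *An assignment law with positive observed treatment probabilities $q$ is optimal for $W$ if and only if it equals $\pi_q$ almost surely.*

Section S2 gives a short proof of this known dynamic logit rule. Since $\pi_q$ depends on $\Omega$ only through $U$, optimal attention implies LSI for every outcome. Information that does not bear on the payoff is not worth buying.

**Theorem 2 (Identification of directions).** *Under Assumptions 1–3, the following are equivalent.*

*(a) The pair $(e,\pi)$ identifies directions.*

*(b) There is a positive function $\alpha$ on records such that*

$$\pi(z\mid l)=\frac{\alpha\{r(z,l)\}}{\sum_{z'}\alpha\{r(z',l)\}}.$$

*(c) Assignment is optimal for some payoff $W:\mathcal R\to\mathbb R$.*

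*Under (c), put $\kappa=\mathbb E\{e^{-W(R)}\}$. Then $\kappa=\mathbb E\{1/\Lambda(U)\}$, and every regime $d$ satisfies*

$$\widetilde\psi(d):=\frac1\kappa\,\mathbb E\left[\frac{\mathbf 1\{R\text{ follows }d\}}{q(R)}\,e^{-W(R)}\,Y\right]=\mathbb E\left\{\frac{Y(d)}{\kappa\Lambda(U)}\right\}.\tag{7}$$

The proof is in Section S3. The observable side of (7) is the ordinary g-formula for the outcome $e^{-W(R)}Y$, divided by a mean. The other side averages $Y(d)$ with positive weights that have mean one and are the same for every regime. Hence $\widetilde\psi(d)-\widetilde\psi(d')$ is a convex combination of principal effects, however heterogeneous they are.

**Example 1 (A reversed comparison).** Take $T=1$ with binary treatment and response, and let $e^{W(z,s)}=4^s/2^z$. The following law has $q(1\mid\varnothing)=1/2$ and satisfies (6).

| Profile $(S(0),S(1))$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
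|---|---|---|---|---|
| Population share | $7/32$ | $18/32$ | $3/32$ | $4/32$ |
| Treatment probability | $1/3$ | $2/3$ | $1/9$ | $1/3$ |
| Share among the treated | $7/48$ | $36/48$ | $1/48$ | $4/48$ |
| Share among the untreated | $14/48$ | $18/48$ | $8/48$ | $8/48$ |
| Share in either group, weighted by $e^{-W}$ | $7/18$ | $9/18$ | $1/18$ | $1/18$ |

Suppose the untreated risk is $0.6$ in profile $(0,1)$ and $0.2$ elsewhere, and treatment lowers every risk by $0.1$. The observed risk difference is $+0.05$. Weighting by the recorded quantity $2^Z4^{-S}$ equalizes the two latent compositions and recovers $-0.1$.

## 4 Compatible population and principal effects

### 4.1 Observable content and identification of the payoff

This section starts from an observed law $\mathbb P$ under which every record has positive probability. A full-data law is *compatible with $W$* if it satisfies consistency, reproduces $\mathbb P$, and has assignment optimal for $W$. Profiles may now have probability zero.

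Call a function $f$ of the record *neutral* if

$$\mathbb E\{f(R)\mid H_t,Z_t\}=\mathbb E\{f(R)\mid H_t\},\qquad t=1,\dots,T.$$

Define the weighted law $d\widetilde{\mathbb P}=\kappa^{-1}e^{-W(R)}d\mathbb P$, and let $\widetilde p(s\mid h,a)$ be its response probabilities. The law $F_r$ of $Y$ given $R=r$ is unchanged by the weighting.

Let $\mathcal Q$ be the set of laws $Q$ of $(U,\{Y(z)\}_z)$ whose marginals along each sequence are given by the g-formula under $\widetilde{\mathbb P}$. That is, for every record $r$ with treatments $z$ and every Borel set $C$,

$$Q\{U\text{ is compatible with }r,\ Y(z)\in C\}=F_r(C)\prod_t\widetilde p(s_t\mid h_t,z_t).\tag{8}$$

**Theorem 3 (Compatible laws).** *A law compatible with $W$ exists if and only if $e^{-W}$ is neutral. In that case, the compatible laws of $(U,\{Y(z)\}_z)$ are exactly the measures $\kappa\Lambda(U)\,dQ$ with $Q\in\mathcal Q$. Moreover, $\widetilde{\mathbb P}$ is the observed law of an experiment that samples units from $Q$ and randomizes treatment sequentially with probabilities $q$.*

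The proof is in Section S4. Given $W$, both $\kappa$ and the function $\Lambda$ are determined by the observed law. The only remaining freedom is the choice of a coupling of known marginals.

Neutrality is linear in $e^{-W}$, so covariate variation can reveal the payoff. Fix a partition of the $2T$ coordinates of the record into groups, such as periods. Call a payoff *additive* if it is a sum of one function for each group.

**Theorem 4 (Identification of the payoff).** *Let $X$ take $n$ values, with positive record probabilities at each. Suppose assignment at every $x$ is optimal for the same payoff $W$. Let $\mathcal V$ be the space of functions that are neutral at every $x$.*

*(i) Suppose $\dim\mathcal V=2$ and $W$ is additive with at least two nonconstant terms. Then every nonconstant additive payoff compatible with the data at all $x$ equals $W$ up to a constant.*

*(ii) Suppose $W$ is nonconstant in $s_T$ for every value of the preceding record, and $n\ge|\mathcal R|-2$. Let $\mathcal M$ be the set of positive record laws under which $e^{-W}$ is neutral. Then $\dim\mathcal V=2$ on an open dense subset of $\mathcal M^n$.*

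The proof is in Section S5. The space $\mathcal V$ is computed from the law of $(X,R)$. Covariates may affect responses, treatment probabilities and outcomes, and are excluded only from the payoff. A constant payoff, which gives SI, is always compatible with the data and must be ruled out by assumption.

For one binary decision with a binary response, take $W=\beta s-cz$ with $\beta c\ne0$, and write $p_a(x)=\mathbb P(S=1\mid Z=a,X=x)$. Neutrality becomes

$$p_0(x)=e^c\,p_1(x)+\frac{1-e^c}{1-e^{-\beta}}.$$

The response rates must lie on a line. Two distinct points determine $(\beta,c)$, and a third tests the model.

### 4.2 Sharp bounds for population means

For the rest of this section, fix $W$ with $e^{-W}$ neutral. Define laws $M$ backward from complete records by

$$M_r=\delta_{e^{W(r)}},\qquad M_{h,a}=\sum_s\widetilde p(s\mid h,a)\,M_{(h,a,s)},\qquad M_h^{-1}=\sum_aq(a\mid h)\,M_{h,a}^{-1},\tag{9}$$

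where inverses denote quantile functions. The recursion mixes laws over responses and averages quantiles over treatments.

For a regime $d$, define outcome laws by

$$G_r=F_r,\qquad G_h=\sum_s\widetilde p\{s\mid h,d(h)\}\,G_{(h,d(h),s)}.$$

With $\kappa(h)=\mathbb E\{e^{-W(R)}\mid H_t=h\}$, put

$$y^+(h,a)=\kappa(h)\int_0^1G_h^{-1}(v)\,M_{h,a}^{-1}(v)\,dv,\qquad y^-(h,a)=\kappa(h)\int_0^1G_h^{-1}(v)\,M_{h,a}^{-1}(1-v)\,dv.$$

Let $\sigma$ be the first period with $Z_t\ne d(H_t)$, and set $\sigma=\infty$ if there is none.

**Theorem 5 (Sharp population bounds).** *Over laws compatible with $W$, the identified set for $\psi(d)$ is $[\psi^-(d),\psi^+(d)]$, where*

$$\psi^\pm(d)=\mathbb E\big[Y\,\mathbf 1\{\sigma=\infty\}\big]+\mathbb E\big[y^\pm(H_\sigma,Z_\sigma)\,\mathbf 1\{\sigma<\infty\}\big].$$

*Every value in this interval is attained.*

The proof is in Section S6. The worst-case bounds of Manski (1990) replace $y^-$ and $y^+$ by $0$ and $1$. In Example 1 with $Y=S$, they give $\psi(1)\in[5/12,11/12]$, whereas Theorem 5 gives $[5/8,3/4]$.

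A limit on effect heterogeneity connects (7) to population contrasts.

**Corollary 2 (Effect budgets).** *Under a law compatible with $W$, suppose the principal effects of $d$ versus $d'$ differ by at most $\gamma$ across profiles. Then*

$$\big|\psi(d)-\psi(d')-\{\widetilde\psi(d)-\widetilde\psi(d')\}\big|\le\gamma\int(\kappa x-1)_+\,dM_\varnothing(x).$$

The proof is in Section S6. This bound is not claimed to be sharp. It gives point identification at $\gamma=0$, and its right side equals $7\gamma/36$ in Example 1.

### 4.3 Principal effects under a specified coupling

Suppose that

$$\mathbb P(U=u)=k(u)\prod_z\zeta\{r(z,u)\},\tag{10}$$

where $k>0$ is specified and $\zeta>0$ is an unknown function of the record. For one binary decision with a binary response, this amounts to specifying a finite positive odds ratio between the potential responses, as in Tong et al. (2025) and Ohnishi (2026).

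**Proposition 2 (Sharp population and principal contrasts).** *Exactly one profile law of the form (10) is compatible with $W$. For given coefficients $c(z,u)$, let $C_r$ be the resulting law of $c(Z,U)/\pi_q(Z\mid U)$ given $R=r$. The identified set for $\sum_z\mathbb E\{c(z,U)Y(z)\}$ is*

$$\left[\ \mathbb E\int_0^1F_R^{-1}(v)\,C_R^{-1}(1-v)\,dv,\quad \mathbb E\int_0^1F_R^{-1}(v)\,C_R^{-1}(v)\,dv\ \right].$$

The proof is in Section S7. Population contrasts and principal effects are of this form, because the stratum probabilities are identified. Neither requires a search over latent assignment probabilities.

## 5 Discussion

The classification suggests a rule for study design: record the response that a decision was meant to improve, including the response after the last treatment. Under the mechanisms characterized here, a suitable function of that response serves as a weight that removes the latent imbalance.

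The necessity results use full support and an unrestricted dependence of prognosis on the latent state. Monotone responses or proxy restrictions can permit identification under other mechanisms. The decision model assumes that every feature of the state can be learned at a common Shannon price, so it does not cover private information obtained for free. Sharp contrasts with an unspecified coupling form a linear optimization over $\mathcal Q$, for which we have no closed form. Sampling theory for an estimated payoff and for the bound endpoints is not developed here.

# Supplementary material

## S1 Proof of Corollary 1

Let $A$ be the matrix with entries $\mathbb P(R=r\mid L=l)$. Its kernel is $\mathcal N$. A balanced mechanism identifies $b$, so Step 1 in the proof of Theorem 1 gives $\dim\mathcal N=D$.

We have $\Pi=EA$, where the rows of $E$ are the laws $e(\cdot\mid x)$. This gives the rank bound. Under equality, $\ker\Pi=\mathcal N$, so the data determine $\mathcal N$. At each $x$, the true $b$ satisfies

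$$\mathbb E[\varphi(R)\{Y-B_b(R)\}\mid X=x]=0\qquad\text{for all }\varphi\in\mathcal N.$$

These equations include (3) and therefore have a unique solution.

For the last claim, take $|\mathcal R|-D$ rows of $E$ to be point masses at states indexing linearly independent rows of $A$. Some minor of $\Pi$ of that order is then nonzero. This minor is a polynomial that does not vanish identically on the product of probability simplices, so it vanishes only on a null set. ∎

## S2 Proof of Lemma 2

Consider any assignment law $\pi'(z\mid\Omega)$ with observed treatment probabilities $q'$, chosen as arbitrary probability vectors at null histories. Write $\Lambda_{q'}$ for the corresponding sum in (6). The probabilities $\mathbb P(Z_t\mid H_t,\Omega)$ multiply to $\pi'(Z\mid\Omega)$. Therefore

$$J(\pi')=\mathbb E_{\pi'}\left\{W(R)-\log\frac{\pi'(Z\mid\Omega)}{q'(R)}\right\}=\mathbb E\log\Lambda_{q'}(U)-\mathbb E\,\mathrm{KL}(\pi'\,\|\,\pi_{q'}).\tag{S1}$$

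Let $\pi$ have positive observed probabilities $q$, and let $q''$ be the observed probabilities induced by $\pi_q$. The first equality in (S1) gives

$$J(\pi_q)=\mathbb E\log\Lambda_q+\mathbb E_{\pi_q}\log\frac{q''(R)}{q(R)}\ge\mathbb E\log\Lambda_q,$$

because the last expectation in the sum is a sum of conditional Kullback–Leibler divergences. Hence $J(\pi_q)-J(\pi)\ge\mathbb E\,\mathrm{KL}(\pi\,\|\,\pi_q)$, and optimality forces $\pi=\pi_q$.

Conversely, suppose $\pi=\pi_q$. For any $\pi'$, (S1) and Jensen's inequality give

$$J(\pi')-J(\pi)\le\log\mathbb E\frac{\Lambda_{q'}(U)}{\Lambda_q(U)}=\log\mathbb E_\pi\frac{q'(R)}{q(R)}=0.$$

The final expectation equals one because replacing $q$ by $q'$ in the sequential factorization of the record law gives another probability law. ∎

## S3 Proofs of Theorem 2 and Proposition 1

For each sequence $z$, let $\mathcal E_z$ be the space of functions $f$ of the state such that $\mathbb E\{f(L)\mid R=r\}=0$ for every record with treatments $z$. For binary outcomes, adding an element of $\mathcal E_z$ to $m(z,\cdot)$ leaves the observed law unchanged. In the standard inner product,

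$$\mathcal E_z^\perp=\big\{l\mapsto e(l)\,\pi(z\mid l)\,\varphi\{r(z,l)\}:\ \varphi:\mathcal R\to\mathbb R\big\}.\tag{S2}$$

**(a) implies (b).** Fix $z\ne z'$. Suppose $f\in\mathcal E_z$ and $f'\in\mathcal E_{z'}$ have a nonnegative, nonzero sum. Take binary outcomes with

$$m(z,\cdot)=\tfrac12+\varepsilon f,\qquad m(z',\cdot)=\tfrac12-\varepsilon f',$$

and all other means equal to $1/2$. Small positive and negative values of $\varepsilon$ give the same observed law and opposite dominance, contradicting (a).

Stiemke's (1915) lemma states that a subspace of a Euclidean space containing no nonzero nonnegative vector is orthogonal to a strictly positive vector. Apply it to $\mathcal E_z+\mathcal E_{z'}$. By (S2), there are positive functions $\varphi$ and $\varphi'$ with

$$\pi(z\mid l)\,\varphi\{r(z,l)\}=\pi(z'\mid l)\,\varphi'\{r(z',l)\}\qquad\text{for all }l.\tag{S3}$$

These functions may depend on the pair $(z,z')$, and it remains to combine them.

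Under the uniform law on the product state space, every function has a unique analysis-of-variance decomposition $f=\sum_If_I$ over sets $I$ of coordinates. It depends only on the coordinates in a set $C$ exactly when $f_I=0$ for all $I\not\subseteq C$.

Let $C_z$ be the set of $T$ response coordinates along $z$, and put $f^z=\log\pi(z\mid\cdot)$. By (S3), $f^z_I=f^{z'}_I$ whenever $I$ is contained in neither $C_z$ nor $C_{z'}$. Let $\Gamma_I$ be the common value of $f^z_I$ over sequences with $I\not\subseteq C_z$, and set $\Gamma_I=0$ if there is no such sequence.

Then $f^z-\sum_I\Gamma_I$ depends only on $C_z$, so it can be written as $\log\alpha\{r(z,l)\}$. Since $\sum_I\Gamma_I$ does not depend on $z$, normalization over $z$ gives (b).

**(b) implies (c).** Put $W(r)=\log\alpha(r)-\log q(r)$. Then $\pi=\pi_q$, and Lemma 2 applies.

**(c) implies (7) and (a).** By Lemma 2,

$$\pi(z\mid l)\,e^{-W\{r(z,l)\}}=\frac{q\{r(z,l)\}}{\Lambda(u)}.\tag{S4}$$

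The numerators on the right sum to one over $z$, so $\kappa=\mathbb E\{1/\Lambda(U)\}$. In each state, exactly one sequence produces a record that follows $d$. For that sequence, multiply (S4) by $m(z,l)/q\{r(z,l)\}$ and average over states to obtain (7). If $z$ dominates $z'$, the observable difference $\widetilde\psi(z)-\widetilde\psi(z')$ is strictly positive. This proves (a). ∎

**Proof of Proposition 1.** Under SI, the g-formula identifies $\psi(z)$. Conversely, identification of $\psi(z)$ requires $e\in\mathcal E_z^\perp$, since otherwise a perturbation in $\mathcal E_z$ changes it. By (S2), $\pi(z\mid l)$ is then a function of $r(z,l)$.

Among states compatible with $h$, the probability $\mathbb P(H_t=h,Z_t=a\mid L=l)$ therefore depends only on block $(h,a)$. The remaining terms of $\sum_z\pi(z\mid l)=1$ do not involve that block, so this probability is constant. Hence $\pi(a\mid h,l)$ does not depend on $l$. ∎

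## S4 Proof of Theorem 3

The treatment probabilities under $\widetilde{\mathbb P}$ are

$$q(a\mid h)\,\frac{\mathbb E(e^{-W}\mid H_t=h,Z_t=a)}{\mathbb E(e^{-W}\mid H_t=h)}.$$

They equal $q$ exactly when $e^{-W}$ is neutral.

Take a compatible law. Lemma 2 gives (S4), so reweighting the law of the potential variables by $1/\{\kappa\Lambda(U)\}$ defines a probability law $Q$. For a record $r$ with treatments $z$, (S4) also gives

$$\widetilde{\mathbb P}(R=r,\ Y\in C)=q(r)\,Q\{U\text{ is compatible with }r,\ Y(z)\in C\}.\tag{S5}$$

This is the observed law of the stated experiment. Its treatment probabilities are $q$, so $e^{-W}$ is neutral. Dividing (S5) by $q(r)$ gives (8).

Conversely, suppose $e^{-W}$ is neutral. The set $\mathcal Q$ is nonempty. To construct a member, draw the potential responses forward in time from $\widetilde p$, independently given earlier responses, and then draw each $Y(z)$ from $F_{r(z,U)}$.

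By neutrality, every $Q\in\mathcal Q$ satisfies (S5). Combine the measure $\kappa\Lambda(U)\,dQ$ with assignment $\pi_q$. The induced measure of $(R,Y)$ is $\kappa e^W d\widetilde{\mathbb P}=d\mathbb P$. Thus the construction has total mass one, reproduces the observed law, and has observed treatment probabilities $q$. Its assignment is optimal by Lemma 2. ∎

## S5 Proof of Theorem 4

Put $\phi=e^{-W}$. By Theorem 3, $\mathcal V$ contains $1$ and $\phi$.

**Part (i).** Another compatible nonconstant payoff $W'$ satisfies $e^{-W'}=\lambda+\mu\phi$ with $\mu\ne0$. Choose two groups whose terms in $W$ are nonconstant. In each, select two values at which the term differs, and hold all other groups fixed.

On the resulting four records, $\phi=x_iy_j$ for $i,j\in\{1,2\}$, with $x_1\ne x_2$ and $y_1\ne y_2$. Additivity of $W'$ makes the matrix $(\lambda+\mu x_iy_j)$ have rank one. Its determinant is $\lambda\mu(x_1-x_2)(y_1-y_2)$. Hence $\lambda=0$, and $W'-W$ is constant.

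**Part (ii).** We first show that if $f$ is neutral throughout a nonempty relatively open set $\mathcal O\subseteq\mathcal M$, then $f\in\operatorname{span}\{1,\phi\}$.

Fix a law in $\mathcal O$. A *shift by $\delta$ at $h$* changes only the last-period response probabilities following $h$, raising each corresponding $\mathbb E(\phi\mid H_T,Z_T)$ by $\delta$. For small $\delta$, this can be done with changes of order $|\delta|$, because the probabilities are positive and $\phi$ is nonconstant in $s_T$. A shift preserves the neutrality equations for $\phi$ at $h$ and its extensions, and it raises $\kappa(h)=\mathbb E(\phi\mid h)$ by $\delta$.

We prove by backward induction that $f=\lambda_h+\mu_h\phi$ on the records extending $h$. Fix $(h,a)$. Consider any small change of the conditional law after $(h,a)$ that preserves $\mathbb E(\phi\mid h,a)$ and the later neutrality equations for $\phi$. The changed law lies in $\mathcal O$. The means $\mathbb E(f\mid h,a')$ for $a'\ne a$ are unchanged, so neutrality of $f$ implies that $\mathbb E(f\mid h,a)$ is unchanged as well.

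If $t=T$, the response probabilities can move in every direction orthogonal to $1$ and $\phi(h,a,\cdot)$. Therefore $f(h,a,\cdot)$ lies in the span of these two vectors.

If $t<T$, let $p_s$ be the response probabilities after $(h,a)$, and index the next histories by $s$. The induction hypothesis gives

$$\mathbb E(f\mid h,a)=\sum_sp_s(\lambda_s+\mu_s\kappa_s),\qquad \mathbb E(\phi\mid h,a)=\sum_sp_s\kappa_s.$$

Shifts $\delta_s$ with $\sum_sp_s\delta_s=0$ show that all $\mu_s$ are equal. Next, perturb $p$ and restore $\sum_sp_s\kappa_s$ by a common shift. The sum $\sum_sp_s\lambda_s$ must be unchanged, so all $\lambda_s$ are equal.

In both cases, $f=\lambda_{h,a}+\mu_{h,a}\phi$ after $(h,a)$. A small shift at $\varnothing$ stays in $\mathcal O$. Thus $\lambda_{h,a}+\mu_{h,a}\{\kappa(h)+\delta\}$ is free of $a$ for all small $\delta$. Both coefficients are therefore free of $a$, which completes the induction.

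Now take nonempty relatively open sets $\mathcal O_1,\dots,\mathcal O_n\subseteq\mathcal M$, and choose a law from each in turn. Whenever the space of functions neutral under the laws already chosen exceeds $\operatorname{span}\{1,\phi\}$, the preceding claim lets the next law reduce its dimension. The dimension reaches two after at most $|\mathcal R|-2$ choices, which proves density.

The neutrality equations have coefficients that are continuous in the laws, and their rank is at most $|\mathcal R|-2$. The set on which that rank is attained is therefore open. ∎

## S6 Proofs of Theorem 5 and Corollary 2

For a profile compatible with $h$, define recursively

$$\Lambda_r=e^{W(r)},\qquad\Lambda_{h,a}=\Lambda_{(h,a,s)},\qquad\Lambda_h=\sum_aq(a\mid h)\,\Lambda_{h,a},$$

where $s$ is the profile's response to $a$ after $h$. Then $\Lambda_\varnothing=\Lambda$. For $Q\in\mathcal Q$, write $Q_h$ for $Q$ conditioned on compatibility with $h$.

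**Decomposition.** Suppose $h$ follows $d$ and $a\ne d(h)$. By Theorem 3 and (6),

$$\begin{aligned}\mathbb E\big[Y(d)\,\mathbf 1\{H_t=h,Z_t=a\}\big]&=\kappa\,\widetilde{\mathbb P}(H_t=h,Z_t=a)\,\mathbb E_{Q_h}\{Y(d)\Lambda_{h,a}\}\\&=\mathbb P(H_t=h,Z_t=a)\,\kappa(h)\,\mathbb E_{Q_h}\{Y(d)\Lambda_{h,a}\}.\end{aligned}\tag{S6}$$

The second equality uses neutrality. These events partition $\{\sigma<\infty\}$, and $Y(d)=Y$ on the complement. By (8), $Y(d)$ has law $G_h$ under $Q_h$.

**Validity.** For a bounded variable $\xi$ with law $F$, put $I_F(p)=\int_{1-p}^1F^{-1}(v)\,dv$. This is the maximum of $\mathbb E(\xi\eta)$ over $[0,1]$-valued variables $\eta$ with mean $p$, so it is subadditive in $\xi$. We also use the fact that $F$ precedes $F'$ in convex order exactly when their means agree and $I_F\le I_{F'}$ (Shaked and Shanthikumar, 2007, Section 3.A).

We claim that under $Q_h$, the laws of $\Lambda_{h,a}$ and $\Lambda_h$ precede $M_{h,a}$ and $M_h$ in convex order. Proceed backward from complete records. The statement for $\Lambda_{h,a}$ follows because the next response has law $\widetilde p(\cdot\mid h,a)$ and mixtures preserve convex order. For $\Lambda_h$, the means agree, and subadditivity bounds its tail integral by

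$$\sum_aq(a\mid h)\,I_{M_{h,a}}=I_{M_h}.$$

This proves the claim. Consequently,

$$\begin{aligned}\mathbb E_{Q_h}\{Y(d)\Lambda_{h,a}\}&=\int_0^1\mathbb E_{Q_h}\big[\Lambda_{h,a}\mathbf 1\{Y(d)>y\}\big]\,dy\\&\le\int_0^1I_{M_{h,a}}\{G_h((y,1])\}\,dy=\int_0^1G_h^{-1}(v)\,M_{h,a}^{-1}(v)\,dv.\end{aligned}$$

Substitution in (S6) gives the upper bound. Applying the same argument to $1-Y(d)$ gives the lower bound.

**Attainment.** Enlarge each block to include the potential outcomes of its sequences. We first construct, backward in time, a law $Q^*_{h,a}$ for each block that has the marginals required by (8) and gives $\Lambda_{h,a}$ the law $M_{h,a}$.

At a complete record $r$, draw the outcome from $F_r$. For block $(h,a)$, draw $s$ from $\widetilde p(\cdot\mid h,a)$ and use the law already constructed at $(h,a,s)$. To obtain the law at $h$, draw one uniform variable $\xi$. Then draw every block $(h,a)$ from $Q^*_{h,a}$ conditioned on $\Lambda_{h,a}=M_{h,a}^{-1}(\xi)$. Each block retains its law, and $\Lambda_h$ has law $M_h$.

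Next construct a second family of laws, backward along the histories that follow $d$. At a complete record, again use $F_r$. At $h$, generate block $(h,d(h))$ by drawing its first response and using the second construction at the resulting history. Then $Y(d)$ has law $G_h$. Randomizing at atoms, choose a uniform variable $\xi$ with $Y(d)=G_h^{-1}(\xi)$. Draw each other block from $Q^*_{h,a}$ conditioned on $\Lambda_{h,a}=M_{h,a}^{-1}(\xi)$.

Attaching these blocks does not change the law of block $(h,d(h))$, so it preserves the couplings made at later histories. The final law belongs to $\mathcal Q$ and attains the upper bound in every term (S6) simultaneously. Attaching the other blocks at $M_{h,a}^{-1}(1-\xi)$ attains the lower bound. Finally, $\mathcal Q$ is convex and $\psi(d)$ is linear in $Q$, so every intermediate value is attained. ∎

**Proof of Corollary 2.** The two contrasts average the same principal effects, under $\kappa\Lambda\,dQ$ and under $Q$. They differ by at most $\gamma$ times the total variation distance between these laws, which is $\mathbb E_Q(\kappa\Lambda-1)_+$. The convex order established above bounds this by $\int(\kappa x-1)_+\,dM_\varnothing(x)$. ∎

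## S7 Proof of Proposition 2

By Theorem 3, a compatible profile law of the form (10) corresponds to a law

$$Q(u)=\frac{k(u)}{\kappa\Lambda(u)}\prod_z\zeta\{r(z,u)\}$$

with the response marginals in (8). Existence and uniqueness follow from the information projection argument of Csiszár (1975), which we include.

Minimize $\sum_uQ(u)\log\{Q(u)\Lambda(u)/k(u)\}$ over the compact convex set of profile laws with these marginals. The construction in Section S4 supplies a strictly positive member. Since $x\log x$ has slope $-\infty$ at zero, a minimizer is strictly positive. The Lagrange conditions then give the displayed form.

If $Q$ and $Q'$ both have this form and these marginals, then $\log(Q/Q')$ has the same expectation under both. That expectation is nonnegative under $Q$ and nonpositive under $Q'$. Hence $\mathrm{KL}(Q\,\|\,Q')=0$ and $Q=Q'$.

The joint law of $(U,R)$ is now determined, and the target equals

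$$\mathbb E\left\{\frac{c(Z,U)}{\pi_q(Z\mid U)}\,Y\right\}.$$

Given $R=r$, its two factors have laws $C_r$ and $F_r$. The rearrangement inequality gives the stated limits, which are achieved by oppositely and similarly ordered couplings.

Every choice of couplings of $U$ and $Y$ within records is feasible. Each pair $(z,u)$ belongs to exactly one record, so these couplings define a law for $Y(z)$ given $U=u$. Draw the potential outcomes independently from these laws given $U$, and assign treatment by $\pi_q$. The observed law is reproduced, and assignment is optimal by Lemma 2. Mixtures of the two extreme constructions attain all intermediate values. ∎
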